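# Theory Revision with Queries: Hidden Variables and Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

Many rule bases classify an instance by way of intermediate concepts that cannot be observed. Such a theory is a Boolean circuit. We show that every circuit of bounded treewidth can be revised efficiently with membership and equivalence queries. Suppose that the initial circuit has size $s$ and treewidth $k$, that the target arises from it by $e$ revisions, and that any added wires can be covered by $a$ vertices. Then a deterministic algorithm identifies the target with $2^{O(k+a)}\,e\log s\,\log(2e\log s)$ queries, in time $2^{O(k+a)}s^{O(1)}$. For fixed $k$ and $a$ this is nearly optimal. Under standard cryptographic assumptions, the exponential dependence on $k$ and $a$ is necessary, and among classes of graphs closed under topological minors, bounded treewidth is exactly the condition for efficient revision. We also show that efficient learning does not imply efficient revision. Under the same assumptions, ordered binary decision diagrams and finite automata have no efficient revision algorithm, whatever hypotheses are used. An efficient revision algorithm for decision trees would learn juntas from random examples.

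## 1 Introduction

A large rule base with a few mistakes in it ought to be cheap to repair. Almost everything in it is right, and an expert should not have to confirm each rule. Theory revision makes this expectation precise. The learner is given an initial theory, and the target is obtained from it by a few syntactic changes. The number of queries should be polynomial in the number of changes and only polylogarithmic in the size of the theory.

Figure 1 shows the kind of theory that revision systems such as EITHER [29] and PTR [21] were built to repair. The expert says whether an application is approved, but says nothing about the hidden variables STABLE and SECURED.

```
APPROVE ← STABLE ∧ low-debt        APPROVE ← STABLE ∧ SECURED
SECURED ← owns-home                SECURED ← has-guarantor ∧ low-debt
STABLE  ← employed ∧ owns-home     STABLE  ← has-pension
```

*Figure 1: A theory with hidden variables. Only the lower-case variables are observed.*

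Mooney [26] bounded the sample complexity of revising such theories and left computational efficiency open. Goldsmith, Sloan, Szörényi, and Turán [17] call this setting the monotone circuit model. They revise read-once formulas under deletions, and they remark that the tractable cases of fault testing and of Horn theory revision are also tied to read-once formulas. Their method sensitizes the unique path from a subformula to the output. Once a variable or an intermediate concept is used twice, as in Figure 1, there is no unique path to sensitize.

This paper asks which structure makes revision efficient.

### 1.1 Which forms can be revised

Our main result, Theorem 1, says that bounded treewidth suffices. The depth, fan-in, and fan-out are unrestricted, and the theory need not be monotone. If $e$ wires or gates of a circuit of size $s$ and bounded treewidth are deleted or changed, then the target is found in polynomial time with $O(e\log s\,\log(2e\log s))$ queries. A smallest set of changes can then be computed without further queries. Arbitrary additions are also allowed, at a cost exponential in the number of vertices needed to cover the new wires.

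The theorem applies to read-once formulas under deletions and to parities under all revisions, which are treated separately in [17]. It also applies to acyclic Horn theories with hidden variables, CNF, and DNF, whenever the incidence graph has bounded treewidth.

The restrictions in the theorem are needed. Intermediate hypotheses must be allowed to lie outside the class of revisions (Proposition 9). Under cryptographic assumptions, no class of unbounded treewidth that is closed under topological minors can be revised efficiently (Theorem 11), and the exponential factors cannot be removed (Theorem 12).

One might still hope that every form that can be *learned* efficiently can be revised efficiently. Theorems 13 and 14 give evidence against this for three standard learnable forms: ordered binary decision diagrams, finite automata, and decision trees.

### 1.2 Overview of this Paper

Section 2 discusses earlier work, and Section 3 contains the definitions. Section 4 presents and analyzes the revision algorithm. Section 5 gives the lower bounds for circuits, and Section 6 those for learnable forms.

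## 2 Previous Work

Revision algorithms with queries are known for several kinds of DNF [18], for read-once formulas and parities [17], and for threshold functions [34]. The Horn revision algorithms of [16, 17] assume that all variables are observed. Argamon-Engelson and Koppel [5] study the complexity of patching a theory with hidden variables to fit a given sample. To our knowledge, read-once formulas under deletions were the only circuits of unrestricted depth known to have an efficient revision algorithm.

Two general methods apply to our problem. The halving algorithm uses $O(e\log(s+e))$ queries, but takes time $(s+e)^{O(e)}$. Algorithms for multiplicity automata on words and trees [7, 19, 24] can learn the target from scratch along a tree decomposition, but use at least linearly many queries.

Our algorithm borrows several ideas. Its nonsingular tables come from the multiplicity automata algorithms. Its processing of counterexamples is a version, for trees, of the binary search of Rivest and Schapire [31]. The passage from treewidth to small interfaces is familiar in knowledge compilation [1, 11]. Blum, Hellerstein, and Littlestone [8] obtain attribute-efficient learning by ignoring a variable until queries prove it relevant. In a similar spirit, we rely on a part of the initial theory until queries prove that it has changed.

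The transformation in [8] works for every query-learnable class with mild closure properties, and attribute-efficient learning is roughly the revision of the empty theory [17]. Section 6 rules out, under its assumptions, a comparably general transformation for revision. Gaps between the information needed by unrestricted and by efficient learners were found in other settings by Decatur, Goldreich, and Ron [13] and by Servedio [33]. Making membership queries useless is an idea of Angluin and Kharitonov [4], and repeating the input of an automaton is an idea of Pitt and Warmuth [30]. Revision of automata is studied under the name *adaptive learning*, where the worst-case bound of Kruger, Junges, and Rot [23] is at least quadratic in the number of states.

## 3 Preliminaries

We use Angluin's query model [3]. The target function is $f$. A membership query $\mathrm{MQ}(x)$ returns $f(x)$. An equivalence query $\mathrm{EQ}(h)$ returns either "correct", which ends the run, or some $x$ with $h(x)\ne f(x)$. Unless we say otherwise, a hypothesis may be any circuit. Logarithms have base 2, and all linear algebra is over $\mathbb F_2$.

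A *circuit* is a directed acyclic graph. Its vertices are gates and variables, and its edges are *wires*, which enter only gates. Every variable of the universe is a vertex, even if it is unused. A gate has type $\wedge$, $\vee$, or $\oplus$, and any fan-in. Each wire is labeled by one of the four unary functions: identity, negation, 0, or 1. Its *signal* is that function applied to the value of its tail. One gate is the output. The *size* is the number of vertices and wires.

A *tree decomposition* of a graph is a tree whose nodes carry sets of vertices, called bags. Every edge lies in some bag, and the bags containing any given vertex form a nonempty subtree. The width is the largest bag size minus one, and the *treewidth* is the least possible width. The treewidth of a circuit is that of its underlying undirected graph.

An acyclic Horn theory with hidden variables is a circuit with an $\wedge$-gate for each rule and an $\vee$-gate for each variable that is a head. Its graph is the incidence graph of the theory.

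### 3.1 Theory Revision Definitions

We consider three kinds of revision operators.

- A *deletion* relabels a wire by a constant. For formulas this is the operator of [17], which fixes an occurrence of a variable, extended to all wires.
- A *local change* relabels a wire arbitrarily or changes the type of a gate. Deletions are local changes.
- An *addition* adds a gate or a wire, keeping the circuit acyclic.

An *$(e,a)$-revision* of a circuit is obtained by at most $e$ operators, in such a way that some set of at most $a$ vertices meets every added wire. One can always take $a\le e$, and $a=0$ if there are no additions. Adding any number of inputs to a single gate requires only $a=1$.

A revision algorithm receives the initial theory, of size $s$, and oracles for the target. It is *efficient* if, whenever $e$ operators suffice to obtain the target, it runs in time polynomial in $s$ and $e$ and asks a number of queries polynomial in $e$ and $\log s$.

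## 4 Revising circuits of bounded treewidth

This section proves the main result.

**Theorem 1** *There is a deterministic algorithm with the following property. Let $\varphi$ be a circuit of size $s\ge2$ and treewidth at most $k$, and let the target be computed by an $(e,a)$-revision of $\varphi$, where $k,e\ge1$. Given $\varphi$, but not $e$ or $a$, the algorithm identifies the target with*

$$2^{O(k+a)}\,e\log s \quad\text{equivalence queries and}\quad 2^{O(k+a)}\,e\log s\,\log(2e\log s)\quad\text{membership queries.}$$

*Its running time is $2^{O(k+a)}s^{O(1)}$, and its hypotheses are circuits of treewidth $2^{O(k+a)}$.*

The algorithm divides the circuit recursively into parts, each of which interacts with the rest through a few bits. Only $O(e\log s)$ parts contain a revision. For any other part, the initial theory supplies linear relations among its assignments, and these relations hold in the target however the rest of the circuit has changed. The algorithm relies on the relations of a part until one of them fails. Only then does it spend queries on learning that part.

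### 4.1 Cuts and interfaces

We use *vertex* for the circuit and *node* for the tree that divides it.

**Lemma 2** *In time $2^{O(k)}s^{O(1)}$ one can construct a full binary tree $\tau$ of depth $O(\log s)$, with the vertices of $\varphi$ placed at distinct leaves, and a set $K_v$ of at most $6k+7$ vertices for each node $v$, with the following properties. Write $S_v$ for the set of vertices placed in the subtree of $v$. Then $K_v$ contains the output and meets every wire between $S_v$ and its complement. Moreover, the sets $K_v$ form a tree decomposition of $\varphi$.*

**Proof.** A tree decomposition of width at most $2k+1$ can be found within the stated time [22]. A decomposition of width $w$ can be converted in polynomial time into a rooted binary one of width at most $3w+2$ and depth $O(\log s)$ [9]. The resulting bags have at most $6k+6$ vertices. Assign each vertex to the highest bag containing it.

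For each bag $B$, make a node with two children. The first child is the root of a balanced tree on the vertices assigned to $B$. The second has below it the trees made for the children of $B$. Missing pieces are replaced by empty leaves. For all these new nodes, let $K_v$ consist of $B$ and the output. This is again a tree decomposition, and its depth is $O(\log s)$.

Suppose that a vertex $u$ is assigned within the subtree of a child of $B$. A neighbor of $u$ shares a bag with it, so the neighbor is either assigned within the same subtree or belongs to $B$. For each node $v$ made for $B$, the set $S_v$ consists of some vertices of $B$ together with all vertices assigned within some of these subtrees. Hence $B$ meets every wire leaving or entering $S_v$. □

We now describe how the two sides of a cut interact. Consider any circuit, any set $S$ of its vertices, and a set $K$ that contains the output and meets every wire between $S$ and its complement $\bar S$.

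The *summary* of a collection of bits is the triple of their AND, OR, and XOR. The summary of a disjoint union is determined by the summaries of its parts. The value of a gate, of any type, is determined by the summary of its incoming signals.

A *guess* gives each $z\in K$ a bit $b_z$ and a triple $\sigma_z$. They are meant to be the value of $z$ and the summary of the signals entering $z$ from the other side of the cut. There are $16^{|K|}$ guesses.

Given a guess and values for its own variables, the side $S$ evaluates its gates in topological order. For wires inside $S$ it uses the values it has computed. For the wires entering a gate $u\in S$ from $\bar S$, it uses $\sigma_u$ if $u\in K$. If $u\notin K$, those wires all come from $K$, and it uses the bits $b_z$. The side $S$ *accepts* the guess if

1. each $z\in K\cap S$ has computed value $b_z$, and
2. for each $z\in K\setminus S$, the computed signals from $S$ into $z$ have summary $\sigma_z$.

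Let $A_S(\rho,g)\in\{0,1\}$ say whether $S$ accepts $g$ when its variables have the assignment $\rho$. Define $A_{\bar S}$ symmetrically.

**Lemma 3** *On the assignment $(\rho,y)$, where $\rho$ assigns the variables of $S$, the circuit has the value*

$$\sum_g A_S(\rho,g)\,A_{\bar S}(y,g)\,b_{\mathrm{out}}(g).$$

**Proof.** Both sides accept the guess made of the true values and summaries. We show that they accept no other guess in common.

Suppose that both accept $g$. We prove, in topological order, that every computed value is true. This is clear for variables. Let $u$ be a gate whose predecessors have true computed values. If $u\in K$, then $\sigma_u$ is true by condition 2 on the other side. If $u\notin K$, then the bits $b_z$ used for $u$ are true by condition 1 on the other side. In either case $u$ is computed correctly. Conditions 1 and 2 now show that every component of $g$ is true. □

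Let $X_v$ be the set of variables in $S_v$. The *interface* of a node $v$ is the map

$$I_v(\rho)=\bigl(A_{S_v}(\rho,g)\bigr)_g,\qquad \rho\in\{0,1\}^{X_v},$$

formed in the **initial** circuit with $K=K_v$. It can be evaluated without queries.

Call $v$ *sound* if, for each assignment $y$ to the variables outside $X_v$, the value $f(\rho,y)$ is a linear function of $I_v(\rho)$. Call $v$ *damaged* if its subtree, including $v$ itself, contains an internal node that is not sound. Thus leaves are never damaged. The *rank of $f$ at $v$* is the rank of the matrix $(f(\rho,y))_{\rho,y}$.

Put $W=16^{6k+7+a}$. This number is used only in the analysis.

**Lemma 4** *The rank of $f$ at every node is at most $W$, and only $O(e\log s)$ nodes are damaged.*

**Proof.** Let $\psi$ be the $(e,a)$-revision computing $f$. Its new gates lie outside every $S_v$. Enlarge $K_v$ by at most $a$ vertices meeting all added wires. Lemma 3, applied to $\psi$, then writes the matrix at $v$ as a sum of at most $W$ matrices of rank at most one.

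Call a vertex of $\varphi$ *touched* if its type was changed or if it is an endpoint of a relabeled or added wire. At most $2e$ vertices are touched. Suppose that $S_v$ contains none. Then $\varphi$ and $\psi$ have the same gates in $S_v$ and the same labeled wires with an endpoint in $S_v$. Hence the original $K_v$ still meets every wire across the cut, and $A_{S_v}$ is the same function for both circuits. By Lemma 3 applied to $\psi$, the node $v$ is sound.

Every damaged node is therefore an ancestor of one of at most $2e$ leaves, and $\tau$ has depth $O(\log s)$. □

### 4.2 The revision algorithm

For a full assignment $x$, let $x_v$ be its restriction to $X_v$, and let $x[v\leftarrow\rho]$ be the result of replacing $x_v$ by $\rho$. A *sum at $v$* is a formal sum $\mu=\rho_1+\dots+\rho_t$, over $\mathbb F_2$, of assignments to $X_v$. The empty sum is allowed. We extend $f$ and $I_v$ linearly to sums. In particular,

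$$f(x[v\leftarrow\mu])=\sum_{i=1}^t f(x[v\leftarrow\rho_i]),$$

which can be evaluated with $t$ membership queries. If $v$ has children $v_0$ and $v_1$, then sums $\mu_0$ and $\mu_1$ at the children give a sum $\mu_0\otimes\mu_1$ at $v$, obtained by joining each term of one with each term of the other.

**Information from the initial theory.** Working upward, we compute for each node a set $B_v$ of at most $W$ assignments, and a map $\beta_v$ that takes $x_v$ to a sum of members of $B_v$. We write $\beta_v(x)$ for $\beta_v(x_v)$.

At a leaf, $B_v$ contains all assignments to $X_v$, of which there are one or two, and $\beta_v(x)=x_v$. At an internal node, choose $B_v\subseteq B_{v_0}\times B_{v_1}$ so that its interface vectors form a basis for the span of $I_v(B_{v_0}\times B_{v_1})$. Let $\gamma_v$ be the linear map that takes a sum over $B_{v_0}\times B_{v_1}$ to the sum over $B_v$ with the same interface vector. Put

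$$\beta_v(x)=\gamma_v\bigl(\beta_{v_0}(x)\otimes\beta_{v_1}(x)\bigr).$$

None of this requires queries.

**Lemma 5** *If $v$ is not damaged, then $f(x)=f(x[v\leftarrow\beta_v(x)])$ for every $x$.*

**Proof.** The claim is trivial at a leaf. At an internal node, neither child is damaged. Apply the induction hypothesis at $v_0$, and then at $v_1$ to each resulting term. This gives

$$f(x)=f\bigl(x[v\leftarrow\beta_{v_0}(x)\otimes\beta_{v_1}(x)]\bigr).$$

The map $\gamma_v$ preserves the interface vector and $v$ is sound, so applying $\gamma_v$ preserves this value. □

**The hypothesis.** Each node is *open* or *closed*. Initially all are closed. Open nodes will always be damaged, and the parent of an open node will be open. The root and the children of open nodes are called *visible*.

Each node has a set $R_v$ of assignments to $X_v$. Each internal node also has a linear map $\pi_v$ from sums over $R_{v_0}\times R_{v_1}$ to sums over $R_v$.

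At a closed node, $R_v=B_v$ and $\pi_v=\gamma_v$.

At an open node, we also keep a set $Y_v$ of assignments to the variables outside $X_v$. These play the role of sensitizing assignments. We maintain the invariant that

$$\bigl(f(\rho,y)\bigr)_{\rho\in R_v,\;y\in Y_v}\ \text{ is square and nonsingular,}\tag{1}$$

where the empty matrix counts as nonsingular. Define $\pi_v(\mu)$ to be the unique sum over $R_v$ with $f(\pi_v(\mu),y)=f(\mu,y)$ for all $y\in Y_v$. This map is computed from the membership queries

$$f(\rho,y),\qquad \rho\in R_v\cup(R_{v_0}\times R_{v_1}),\quad y\in Y_v.\tag{2}$$

Now put $h_v(x)=x_v$ at the leaves, and

$$h_v(x)=\pi_v\bigl(h_{v_0}(x)\otimes h_{v_1}(x)\bigr)\tag{3}$$

at internal nodes. Notice that $h_v=\beta_v$ when $v$ is closed. The hypothesis is

$$h(x)=f(h_{\mathrm{root}}(x)).$$

Besides (2), it requires only the values of $f$ on $R_{\mathrm{root}}$. Once these are known, $h$ can be evaluated without queries.

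**Algorithm 1** ReviseCircuit$(\varphi)$

```
1: construct τ and all B_v, γ_v; make every node closed; compute h
2: while (x = EQ(h)) ≠ "correct" do
3:    (v, x) = Locate(x)
4:    if v is closed then
5:       open v; R_v = ∅; Y_v = ∅
6:    else
7:       add x_v to R_v, and add the rest of x to Y_v
8:    recompute h, never repeating a membership query
9: return h
```

**Locating an error.** The procedure Locate traces a counterexample to a single node. It cannot simply substitute sums at many nodes at once, because the numbers of terms would multiply. Instead, after each substitution it keeps one term that still exhibits the error.

Its state is a triple $(v,Z,x)$. Here $v$ is visible, $Z$ is a set of pairwise incomparable visible nodes strictly below $v$, and $x$ is an assignment with $x_z\in R_z$ for all $z\in Z$. A visible node is *live* if it lies in the subtree of $v$ but not in the subtree of any member of $Z$. The live nodes form a tree rooted at $v$.

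For a live node $u$, define $h^Z_u(x)$ by the same recursion as $h_u(x)$, except that it stops at each $z\in Z$ with the value $x_z$. The triple is a *witness* if

$$f(x)\ne f\bigl(x[v\leftarrow h^Z_v(x)]\bigr).\tag{4}$$

We use the standard fact that a tree with $p\ge2$ nodes and maximum degree three has an edge whose removal leaves two parts of at most $3p/4$ nodes each.

**Algorithm 2** Locate$(x)$

```
 1: v = root; Z = ∅
 2: while there are p ≥ 2 live nodes do
 3:    choose a live u ≠ v with at most 3p/4 live nodes in its subtree
          and at most 3p/4 live nodes outside its subtree
 4:    μ = h^Z_u(x)
 5:    if f(x) ≠ f(x[u ← μ]) then
 6:       v = u; keep in Z only the nodes below u
 7:    else
 8:       remove from Z the nodes below u, and add u
 9:       x = x[u ← ρ], for a term ρ of μ that makes (v, Z, x) a witness
10: return (v, x)
```

### 4.3 An example run of ReviseCircuit

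Let the initial theory be $x_1\oplus\dots\oplus x_8$, and let the target omit $x_3$. For illustration, let $\tau$ be the balanced tree on the eight variables, and let each interface be the indicator vector of the parity of its assignment. Let $B_v$ consist of the all-0 assignment and the assignment whose first bit alone is 1.

The first hypothesis equals the initial theory. Say the counterexample is $00100000$. The root is the only live node, so it is opened. Now $R_{\mathrm{root}}$ is empty and the hypothesis is 0.

Say the next counterexample is $10000000$. Both of its halves already belong to the sets $B_v$, so Locate again returns the root. The root receives this assignment as its only row, and the hypothesis equals the initial theory once more.

Suppose that $00100000$ is returned again. Replacing its left half by $1000$ changes the value of the target, so the left child is opened. The run continues in this way down the path to $x_3$. The node for $x_5,\dots,x_8$ is never opened, and its cost would be the same if it contained a million variables.

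### 4.4 Correctness and query complexity

Let $D$ be the number of damaged nodes. As long as (1) holds, Lemma 4 gives $|R_v|\le W$ at every node. As long as all open nodes are damaged, at most $2D+1$ nodes are visible.

**Lemma 6** *Given a counterexample, Locate reaches a witness whose only live node is $v$. It uses $O(W\log(D+2))$ membership queries.*

**Proof.** The initial triple is a witness, because (4) then says that $f(x)\ne h(x)$. If the test in Line 5 succeeds, it is exactly condition (4) for the new triple.

Suppose that the test fails. Write $\mu=\rho_1+\dots+\rho_t$, with all $\rho_i\in R_u$. Let $x^i=x[u\leftarrow\rho_i]$, and let $Z'$ be the set formed in Line 8. The failure of the test says that

$$f(x)=\sum_i f(x^i).$$

Each step of (3) on the path from $u$ to $v$ is linear in the argument coming from $u$. Its other argument does not depend on $X_u$. Therefore

$$h^Z_v(x)=\sum_i h^{Z'}_v(x^i).$$

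All the $x^i$ agree with $x$ outside $X_v$. Combining the two identities with (4) gives

$$1=f(x)+f\bigl(x[v\leftarrow h^Z_v(x)]\bigr)=\sum_i\Bigl(f(x^i)+f\bigl(x^i[v\leftarrow h^{Z'}_v(x^i)]\bigr)\Bigr).$$

Some summand equals 1, so the choice in Line 9 is possible.

An iteration needs only the values $f(x)$, the values $f(x^i)$, and the values $f(x[v\leftarrow\rho])$ for $\rho\in R_v$. These are at most $2W+1$ queries. The new live nodes are either the old ones in the subtree of $u$ or the old ones outside it. Hence there are $O(\log(D+2))$ iterations. □

**Lemma 7** *Each iteration of ReviseCircuit either opens a visible damaged node or enlarges the matrix (1) at an open node by one row and one column. The invariants are preserved.*

**Proof.** Let $(v,Z,x)$ be the final witness of Locate.

If $v$ is closed, then no node below it is visible, so $Z$ is empty and $h_v^Z=\beta_v$. By (4) and Lemma 5, the node $v$ is damaged, and in particular internal. Since it is visible, it is the root or has an open parent. Opening it with an empty matrix therefore preserves the invariants.

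If $v$ is open, then its children are visible but not live, so both belong to $Z$. Thus $h^Z_v(x)=\pi_v(x_v)$. Let $y$ be the part of $x$ outside $X_v$. Add the row $x_v$ and the column $y$ to (1), and subtract from the new row the combination $\pi_v(x_v)$ of old rows. The result is 0 in every old column, by the definition of $\pi_v$. It is 1 in the new column, by (4). Hence the enlarged matrix is nonsingular.

In both cases the matrices (1) at the other nodes are unchanged. □

**Proof of Theorem 1.** At most $D$ nodes are opened, and the matrix of each grows at most $W$ times. So the algorithm halts, with a correct hypothesis, after at most $D(W+1)+1$ equivalence queries. The calls to Locate use $O(DW^2\log(D+2))$ membership queries in all.

Over the whole run, at most $2W$ assignments ever belong to a given $R_v$: at most $W$ while $v$ is closed and at most $W$ afterward. The sets $Y_v$ only grow. Hence the queries (2) number $O(W^3)$ per open node, and the values on $R_{\mathrm{root}}$ take at most $2W$ more. The total number of membership queries is

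$$O\bigl((D+1)\,W^2\,(W+\log(D+2))\bigr).$$

Substituting $D=O(e\log s)$ and $W=2^{O(k+a)}$ gives the query bounds.

Apart from Lemma 2, the computation consists of circuit evaluations and linear algebra in dimension $W^{O(1)}$, at polynomially many nodes. This gives the time bound.

Finally, represent $h_v(x)$ by its at most $W$ coefficients. Equation (3) is bilinear, so it is computed by a module of $O(W^2)$ gates, which reads only the modules of the two children. A leaf module reads at most its own variable. Thus $h$ is a circuit of size $W^{O(1)}s^{O(1)}$ and treewidth $O(W^2)$. □

By the usual simulation [3], the equivalence queries can be replaced by random examples. This gives a computationally efficient algorithm in Mooney's PAC setting when membership queries are available.

### 4.5 Recovering a smallest revision

The final hypothesis is correct, but it need not resemble the initial theory. When there are no additions, it can be turned into a repair.

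**Corollary 8** *Fix $k$. If the target can be obtained from $\varphi$ by local changes, then a smallest set of local changes producing it can be computed in polynomial time, using only the queries of Theorem 1. The same holds for deletions.*

**Proof.** Join $\varphi$ and the final hypothesis $h$ along their variables. Adding to each $K_v$ the modules of $v$ and its children gives a tree decomposition of the union, of width bounded in terms of $k$.

Describe a set of local changes by seven disjoint sets: the wires of $\varphi$ receiving each of the four labels, and the gates of $\varphi$ receiving each of the three types. The changed circuit is equivalent to $h$ exactly when the following holds: every set of vertices that, regarded as the set of true vertices, is consistent with all gates contains both outputs or neither. This is a fixed formula of monadic second-order logic over vertex and edge sets, with a parity predicate for the $\oplus$-gates.

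On labeled graphs of bounded treewidth, sets of minimum total size satisfying a fixed formula of this logic can be found in polynomial time [10]. For deletions, use only the two sets for the constant labels. □

## 5 Lower bounds on revising circuits

Goldsmith et al. [17, Theorem 25] show that revising an $n$-variable read-once formula under $e$ deletions can require $\Omega(e\log(n/e))$ queries, with any hypotheses. Such formulas have treewidth 1. So for fixed $k$ and $a$, and $e\le s^{1-\varepsilon}$, Theorem 1 is optimal up to the factor $\log(2e\log s)$.

### 5.1 Proper equivalence queries

The read-once algorithm of [17] uses only revisions of the initial theory as hypotheses. For bounded treewidth this is impossible. The argument is in the style of [17, Theorem 16].

**Proposition 9** *There are circuits of size $O(n)$ and bounded treewidth for which finding a single deletion requires $n-1$ queries, if every hypothesis must be obtained from the initial circuit by deletions.*

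**Proof.** Let $u_1,\dots,u_n$ be the unit vectors, and let $V(z)$ accept exactly these and the all-1 vector. Take

$$\varphi(z,y)=V(z)\wedge\bigvee_{i=1}^n(z_i\wedge y_i).$$

A chain of $n$ stages of constant size computes $V$, so $\varphi$ has bounded treewidth. The candidate targets are $f_1,\dots,f_n$, where $f_i$ fixes the wire from $y_i$ to 1. They agree everywhere except on instances with $z=u_j$ and $y_j=0$, where only $f_j$ is positive. Hence a membership query can be answered so that it eliminates at most one candidate.

A hypothesis has the form $h=V'(z)\wedge\bigvee_i t_i$, where $t_i$ is one of $0$, $1$, $z_i$, $y_i$, or $z_i\wedge y_i$. If $h(u_j,u_j)=0$ for some $j$, return this instance, which eliminates nothing. Otherwise $V'(u_j)=1$ for all $j$. If now $h(u_j,\mathbf 0)=1$ for some $j$, return this instance, which eliminates only $f_j$. In the remaining case no $t_j$ is $1$ or $z_j$. Then $h(\mathbf 1,\mathbf 0)=0$, and this is a counterexample for every candidate. □

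### 5.2 Treewidth is necessary

Since the halving algorithm needs few queries, stronger lower bounds for arbitrary hypotheses must rest on computational assumptions. Theorems 11–13 also hold for randomized algorithms that succeed with probability $2/3$.

A family $F_\kappa:\{0,1\}^\lambda\to\{0,1\}$ with efficiently generated keys is *pseudorandom* if it is computable in polynomial time and no probabilistic polynomial-time oracle algorithm distinguishes it from a random function with nonnegligible advantage. Such families exist if one-way functions exist [15, 20]. We say that the family has *small formulas* if a formula for $F_\kappa(z)$, in the bits of $\kappa$ and $z$, can be constructed in time polynomial in $\lambda$. Such families exist under the decisional Diffie–Hellman assumption or the hardness of factoring [28].

For a constant $\alpha\ge1$, put

$$m=\lceil\alpha\log\lambda\rceil,\qquad N=2^m,\qquad T(z)=F_\kappa(z0^{\lambda-m})\quad(z\in\{0,1\}^m).$$

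In the *table game*, a player may ask for an entry of $T$, or may submit a whole table. A correct table wins. For an incorrect table, the player is told the first incorrect position.

**Lemma 10** *For every constant $\alpha$, a probabilistic polynomial-time player making at most $N/(4m)$ moves wins with probability $o(1)$ as $\lambda\to\infty$.*

**Proof.** Fix the player's coins. Each move that does not win has at most $N$ possible answers. So, over all sequences of answers, the player submits at most $N^{N/(4m)}=2^{N/4}$ tables. Against a uniformly random table it therefore wins with probability at most $2^{-3N/4}$. Since $N$ is polynomial in $\lambda$, the game can be run in polynomial time with an oracle for the function. Pseudorandomness gives the claim. □

**Theorem 11** *Assume that one-way functions exist. Let $\mathcal G$ be a class of graphs closed under topological minors. The circuits whose graphs lie in $\mathcal G$ have an efficient revision algorithm under deletions if and only if $\mathcal G$ has bounded treewidth. The same holds under local changes.*

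**Proof.** Theorem 1 gives one direction. For the other, suppose that the treewidth is unbounded. Graphs excluding a fixed planar minor have bounded treewidth [32], and a minor of maximum degree three is a topological minor. Hence $\mathcal G$ contains every planar graph of maximum degree three.

Take a circuit of fan-in two for $F_\kappa(z)$. Using copying gates, give every vertex degree at most three and every variable a single outgoing wire. Draw the circuit with all wires directed upward. Replace each crossing of signals $p$ and $q$ by the planar gadget that computes $r=p\oplus q$, $p\oplus r$, and $q\oplus r$ (see [25]), again with copying gates. The result is a planar circuit of maximum degree three. Label the wires from $z_{m+1},\dots,z_\lambda$ by 0, and call this circuit $\varphi$.

The target fixes the wires from the key variables to the bits of $\kappa$. It computes $T(z_1,\dots,z_m)$. Both $s$ and $e$ are bounded by a polynomial in $\lambda$ that does not depend on $\alpha$. So an efficient revision algorithm makes at most $\lambda^c$ queries, with $c$ independent of $\alpha$.

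Each query can be simulated by one move of the table game. For an equivalence query, set the other variables to 0 and submit the table of the hypothesis. A successful revision wins the game. With $\alpha=c+1$ this contradicts Lemma 10. □

**Theorem 12** *Assume that pseudorandom functions with small formulas exist, and let $\delta>0$. No algorithm finds $(e,a)$-revisions of circuits of treewidth $k$ in time $2^{O(k+a)}(s+e)^{O(1)}$ with $2^{(1-\delta)(k+a)}(s+e)^{O(1)}$ queries. This is true even if only deletions occur, and also if $k=1$.*

**Proof.** Take the formula for $F_\kappa(z0^{\lambda-m})$. Give each occurrence of a key bit or a padding bit its own variable. The target fixes the wires from these variables and computes $T$. Removing $z_1,\dots,z_m$ leaves a forest, so $k\le m+1$, and only deletions are used.

Alternatively, omit the wires from $z_1,\dots,z_m$ in the initial circuit, and let the revision add them. Then $k=1$ and $a\le m$.

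In both cases the algorithm runs in time polynomial in $\lambda$. It makes at most $N^{1-\delta}\lambda^c$ queries, with $c$ independent of $\alpha$. For $\alpha>c/\delta$ we obtain the same contradiction as before. □

## 6 Learnable forms that resist revision

Finite automata [2], ordered binary decision diagrams with a known variable order [14], and decision trees [12] can all be learned in polynomial time with membership and equivalence queries. In this section we construct initial theories for which a small number of membership queries is of little use.

### 6.1 Decision diagrams and automata

An *ordered binary decision diagram* (OBDD) is an acyclic branching program in which every path tests the variables at most once and in a fixed order. The revision operator redirects one edge, preserving the order. For a deterministic finite automaton, it redirects one transition.

**Theorem 13** *Assume that pseudorandom functions with small formulas exist. For all constants $c>0$ and $0<\varepsilon<1/3$, no polynomial-time algorithm revises OBDDs with $s$ nodes, after at most $e$ redirections, using $O(e^c s^{1/3-\varepsilon})$ queries. The same holds for $s$-state automata over a binary alphabet. In particular, neither form has an efficient revision algorithm.*

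**Proof.** By Barrington's theorem [6], a formula can be converted in polynomial time into an oblivious branching program of width five. So there is a sequence of indices $i_1,\dots,i_\ell$, independent of the key, such that $T(z)$ is computed as follows. Start in state $p=1$. For $j=1,\dots,\ell$, replace $p$ by $\theta_j(p,z_{i_j})\in\{1,\dots,5\}$. Accept if finally $p=1$. The key and the padding are absorbed into the maps $\theta_j$, and $\ell$ is bounded by a polynomial in $\lambda$ that does not depend on $\alpha$.

*The initial diagram.* The variables are, in order, a switch $x_0$, some selector variables, and $\ell N+1$ blocks of $m$ variables each. The $\ell N$ gaps between consecutive blocks each hold a dummy variable.

The diagram has $N$ disjoint *tracks*. The *breaks* of track $r\in\{1,\dots,N\}$ are the gaps numbered

$$r,\ r+N,\ \dots,\ r+(\ell-1)N.$$

A track reads the blocks while remembering a state $p\in\{1,\dots,5\}$ and one block. Across each gap that is not one of its breaks, it checks that the two adjacent blocks are equal, and rejects if they differ.

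At its $j$th break, the track forgets the stored block except for bit $i_j$. It thus has ten nodes $(p,b)$ there, which test the dummy variable. Both edges from $(p,b)$ lead to the node that begins reading the next block in state $p$ with no block stored. After the last block, the track accepts if $p=1$.

If $x_0=0$, the selector variables choose a track and a starting state. This serves only to make every node reachable. If $x_0=1$, a chain of nodes passes over the selector variables and enters track 1 in state 1.

Each track has $O(\ell mN)$ levels with $O(N)$ nodes each. Hence $s=O(\ell mN^3)$.

*The target.* Choose $r$ uniformly at random. Redirect the two edges at the end of the chain to track $r$, in state 1. At the $j$th break of that track, redirect the edges from each $(p,b)$ to state $\theta_j(p,b)$. This takes at most $e=20\ell+2$ redirections.

Call an instance *regular* if $x_0=1$ and all its blocks are equal, say to $z$. Its target value is $T(z)$.

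*The simulation.* For a sufficiently large constant $\alpha$, the supposed algorithm makes at most $Q\le N/(4m)$ queries. We run it, within its time and query bounds, as a player of the table game who knows neither $\kappa$ nor $r$.

- For an equivalence query, evaluate the hypothesis on one fixed regular instance for each $z$, and submit this table. If it does not win, return the regular instance for the reported position.
- For a membership query on a regular instance, ask for $T(z)$.
- For a membership query with $x_0=0$, answer according to the initial diagram. This is correct unless the selector names track $r$.
- For any other membership query, answer 0. Let $t$ be the first gap whose adjacent blocks differ. The answer is correct unless $t$ is a break of track $r$, that is, unless $t\equiv r\pmod N$.

The simulation does not depend on $r$, and each answer is wrong for at most one value of $r$. So with probability at least $1-Q/N\ge3/4$, it agrees with a real run in which the teacher returns the first of the fixed regular instances that is a counterexample, for as long as there is one. The real run succeeds with probability at least $2/3$. The player therefore wins with probability at least $2/3-1/4$, contradicting Lemma 10.

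The diagram skips no variable except when it rejects. It is therefore also an automaton, which we let reject all words of other lengths. Membership queries on those words are answered 0, and the same proof applies. □

### 6.2 Decision trees

For decision trees we need only the operator that changes the variable tested at a node. A path may test a variable more than once.

A *$j$-junta* is a function that depends on at most $j$ of its $n$ variables. Whether $\log n$-juntas can be learned in polynomial time from random examples is a well-known open problem, even for the uniform distribution [27].

**Theorem 14** *If decision trees have a deterministic efficient revision algorithm, then $\log n$-juntas can be predicted from random examples alone, under every distribution, with error at most $\varepsilon$ in time polynomial in $n$ and $1/\varepsilon$.*

**Proof.** Let $g$ be the junta, and let $j=\lfloor\log n\rfloor$. Take $M-1$ labeled examples and one unlabeled test point, drawn independently. Extend all $M$ points by two coordinates $y_0=0$ and $y_1=1$, and let $P$ be the resulting set.

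The initial tree begins with a complete tree of depth $j$. Below each of its $2^j$ exits is a node testing $y_1$. The 0-branch of this node rejects. Its 1-branch leads to a copy of a tree with $O(nM)$ nodes that accepts exactly $P$. We construct the initial tree from the set $P$ alone.

Change the variables in the top part to $j$ variables that determine $g$. Change $y_1$ to $y_0$ at the exits where $g$ is 0. These are at most $2^{j+1}\le2n$ revisions. The resulting target agrees with $g$ on $P$ and is 0 elsewhere.

Consider the run in which each equivalence query is answered with the lexicographically first misclassified point of $P$. Stop the run when there is no such point. Call a point of $P$ *used* if it is the subject of a membership query or is returned as a counterexample. At most $Q=(n\log M)^{O(1)}$ points are used, and the set of used points depends only on $P$ and $g$.

If the test point also occurs among the labeled examples, its label is known. Otherwise the predictor simulates this run, ignoring the test point when it looks for counterexamples, and answers with the last hypothesis. It guesses arbitrarily if the test point is queried or a resource bound is exceeded.

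If the test point is not used, the simulation coincides with the run and the prediction is correct. Among the $M$ positions in the sample, at most $Q$ hold a used point that occurs only once. By symmetry, the probability of error is at most $Q/M$. This is at most $\varepsilon$ for some $M$ polynomial in $n$ and $1/\varepsilon$. □

## 7 Concluding Remarks

The efficient revision of read-once formulas extends to every theory of bounded treewidth, including theories with shared hidden variables. Assuming one-way functions, this is the exact boundary among classes of circuit graphs closed under topological minors. The results on diagrams, automata, and trees indicate that an efficient learning algorithm is not enough to make a form efficiently revisable.

Two questions about Theorem 1 remain. We do not know whether the factor $\log(2e\log s)$ can be removed in polynomial time. We also do not know whether additions can be handled at polynomial cost when the target is promised to have small treewidth, but with a decomposition unrelated to that of the initial theory. Theorem 12 does not exclude this, because its targets carry no such promise.
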